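# The Price of Dissipativity in Quadratization: Fixed Modes and Arithmetic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellipsoidal region-of-attraction certificates for a quadratized polynomial system need a lift that is both small and dissipative, meaning that its linear part is Hurwitz. A dissipative equilibrium always has a dissipative lift. We ask whether a system with a small quadratization also has a small dissipative one.

The obstruction lies in the *fixed modes* of an embedding, the transverse eigenvalues that no off-manifold extension can move. Suppose that all fixed modes lie in the closed right half-plane and are visible in the linearized physical equations. We then bound the least dimension of a dissipative lift from below by the border complexity of the auxiliary polynomials, and from above by their arithmetic complexity. Both bounds hold up to fixed powers and factors polynomial in the dimension and degree of the given lift. The lower bound applies to all continuous local lifts.

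For $k\ge3$, the equation $\dot u=u-u^{k+1}$ has a quadratization of dimension two, but the least dimension of one that is dissipative at $u=1$ lies between $(1-o(1))\ln k/\ln\ln k$ and $1+2\log_2k$. We also construct globally asymptotically stable systems that are quadratized by one auxiliary variable and whose dissipative lifts yield approximate circuits for the permanent. For systems with $n$ states and one auxiliary variable of degree $d$, the dissipative dimension is therefore not polynomially bounded in $n+d$ if the border form of Valiant's conjecture holds. It is polynomially bounded if $\mathsf{VP}^0=\mathsf{VNP}^0$.

## 1. Introduction

A quadratization of a polynomial system is a quadratic system that reproduces it on an invariant manifold. The lifted equilibrium has the original eigenvalues together with transverse ones, which depend on how the vector field is extended off the manifold. Some transverse eigenvalues can be shared by every extension, and then only a different lift can remove them. We study how many variables this takes.

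A Hurwitz linear part is the starting point for the ellipsoidal certificates of Kramer [13]. Cai and Pogudin [6] proved that a dissipative equilibrium always admits a dissipative quadratization. They use *inner-quadratic* lifts, in which each auxiliary variable is a product of two earlier ones. Cai and Zardini [7] describe the full affine space of extensions of an arbitrary polynomial embedding. For inner-quadratic monomial lifts, they show that a uniform stabilizer gain raises the lifted margin to that of the original system, and they optimize the certificate over gains and gauges. Their experiments favor systems with compact lifts, since the inner semidefinite program has a number of variables cubic in the lifted dimension.

The dimension of a quadratization has mostly been studied without a stability constraint. Minimizing it is NP-hard [11], optimal monomial lifts can be found by branch and bound [5], and non-monomial lifts can be smaller [1]. The survey [14] lists non-monomial lifts and the preservation of stability as separate research directions. The algorithm of [6] minimizes dimension within the inner-quadratic monomial class. We know of no earlier result showing that dissipativity itself, rather than this sufficient condition for it, forces extra variables.

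**Contributions and organization.** We first isolate the fixed modes of the extension space of [7]. Our main result, Theorem 4.1, concerns an embedding $(x,g(x))$ whose fixed modes are visible in the linearized physical equations. If a lift of dimension $N$ has no resonance with any fixed mode, then $N$ bounds both the degree and the border complexity of $g$. Conversely, a short program for $g$ gives a small lift without fixed modes. These results yield an unconditional unbounded gap for scalar equations, determined up to a factor $O(\log\log k)$. They also place the existence of a polynomial bound, for lifts with one auxiliary variable, between two forms of Valiant's conjecture.

The lower bound adapts an idea of Bürgisser [3], who obtains border complexity bounds by perturbing one equation and expanding an implicit function. Our variety is defined by infinitely many Lie derivatives, and general bounds on the number needed are far from polynomial [15]. We therefore replace it by a limit of complete intersections. Such limits underlie Binyamini's degree bounds for differential equations [2]. We prove a version whose equations are Lie derivatives of low order, using deformation to the normal cone [9].

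Section 2 gives the background, Section 3 formulates the problem, Section 4 states the general bounds, and Section 5 presents the separations. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $Df$ for a Jacobian matrix. The degree of a polynomial vector is the largest total degree of its entries. For a square matrix $A$, the *margin* is $\alpha(A):=-\max\operatorname{Re}\operatorname{eig}(A)$. The countable set $\Sigma(A)$ consists of all sums of one or more eigenvalues of $A$, with repetitions allowed. Thus

$$\alpha(A)\ge0\quad\Longrightarrow\quad\operatorname{Re}\mu\le-\alpha(A)\ \text{ for all }\mu\in\Sigma(A).\tag{2.1}$$

### 2.2. Polynomial systems, quadratizations, and local lifts

Throughout, we consider

$$\dot x=p(x),\qquad p\in\mathbb R[x]^n,\qquad p(0)=0,\tag{2.2}$$

and assume that $J:=Dp(0)$ has margin $\alpha_p>0$. The Lie derivative is $\mathcal Lf:=Df\,p$.

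**Definition 2.1 (quadratization).** A *quadratization* consists of an embedding $\Psi(x)=(x,g(x))$, with $g\in\mathbb R[x]^m$, and a vector field $G$ of degree at most two such that $G\circ\Psi=\mathcal L\Psi$. Its dimension is $n+m$, and its lifting manifold is $\mathcal M:=\Psi(\mathbb R^n)$.

After an affine change of the lifted coordinates $(x,y)$ that fixes $x$, we may assume that $g$ has no constant or linear terms. Differentiating $G\circ\Psi=\mathcal L\Psi$ at the origin gives the splitting of [6, 7]:

$$DG(0)=\begin{bmatrix}J&R\\0&W\end{bmatrix}.\tag{2.3}$$

Our lower bounds hold for a larger class, which includes rational and transcendental lifts.

**Definition 2.2 (local lift).** A *local lift* of dimension $N$ consists of a continuous map $\Phi(x)=(x,\varphi(x))\in\mathbb R^N$ on an open neighborhood $U$ of the origin, with $\Phi(0)=0$, and a vector field $F$ of degree at most two. We require that $\Phi$ map solutions of (2.2) in $U$ to solutions of $\dot w=F(w)$.

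Necessarily $F(0)=0$. The *linear part* of the lift is $A:=DF(0)$, its margin is $\alpha(A)$, and it is *dissipative* if $\alpha(A)>0$. Every quadratization is a local lift.

### 2.3. Programs and border complexity

A *program with $s$ products* is a sequence $v_i=a_ib_i$, $1\le i\le s$, where $a_i$ and $b_i$ are affine functions of the inputs and of $v_1,\dots,v_{i-1}$. It computes all affine functions of the inputs and the $v_i$.

**Definition 2.3 (complexity).** The *complexity* $C(g)$ is the least number of products in a real program computing all entries of $g$. The *border complexity* $\underline C(g)$ is the least $s$ such that $g$ is a coefficientwise limit of vectors computed by complex programs with $s$ products.

These are the standard nonscalar measures [4]. Counting all arithmetic operations changes them only polynomially. A complex program for a real polynomial gives a real program with at most four times as many products. The set $\{f:\underline C(f)\le s\}$ is a Zariski-closed cone, because it is the closure of the image of a polynomial map and is invariant under scaling.

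Let $\operatorname{per}_k$ be the $k\times k$ permanent. The border form of Valiant's conjecture [3, 18], usually written $\mathsf{VNP}\not\subseteq\overline{\mathsf{VP}}$, asserts that $\underline C(\operatorname{per}_k)$ is not polynomially bounded.

A circuit is *constant-free* if its only constant is $1$. The class $\mathsf{VP}^0$ consists of the families with constant-free circuits of polynomial size and formal degree, and $\mathsf{VNP}^0$ consists of their Boolean sums. We use the following result.

**Theorem 2.4 (Koiran and Perifel [12, Thm. 4]).** *Suppose that $\mathsf{VP}^0=\mathsf{VNP}^0$. If a family $f_k(x,b)$ has constant-free circuits of polynomial size, then so do $\sum_bf_k(x,b)$ and $\prod_bf_k(x,b)$, where $b$ ranges over all zero–one vectors.*

## 3. Problem formulation

Fix a quadratization $(\Psi,G)$ with $g\ne0$, and put $d:=\deg g$.

### 3.1. The fixed modes of the extension space

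Let $r=(r_1,\dots,r_\ell)$ be a basis of the polynomials of degree at most two that vanish on $\mathcal M$. The admissible extensions of $\Psi$ are exactly the fields $G+Kr$, with $K$ a real matrix [7, §2.3]. Since $g$ has no constant or linear terms, $r$ has no constant term and its linear part has the form $\Gamma y$. The attainable blocks in (2.3) are therefore

$$(R+K_1\Gamma,\ W+K_2\Gamma).\tag{3.1}$$

**Definition 3.1 (fixed modes; visibility).** Let $\mathcal N\subseteq\mathbb C^m$ be the largest $W$-invariant subspace of $\ker\Gamma$. The *fixed modes* of $\Psi$ are the eigenvalues of $W|_{\mathcal N}$. The embedding is *visible* if no eigenvector of $W|_{\mathcal N}$ lies in $\ker R$.

By (3.1), these notions do not depend on the extension. The term "fixed mode" is borrowed from decentralized control [19].

**Lemma 3.2 (attainable transverse spectra).**

1. *The attainable transverse spectra consist of the fixed modes together with any conjugation-symmetric list of $m-\dim\mathcal N$ numbers. In particular, an embedding without fixed modes has an extension of margin $\alpha_p$.*
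2. *Let $\Psi$ be visible, and let $\Sigma\subset\mathbb C$ be a countable set containing no fixed mode. Then some extension has $\operatorname{eig}(W)\cap\Sigma=\varnothing$ and no eigenvector of $W$ in $\ker R$.*

*Proof.* The pair induced by $(\Gamma,W)$ on $\mathbb C^m/\mathcal N$ is real and observable, so the first part is the pole assignment theorem [17].

For the second part, assign distinct real eigenvalues that are neither in $\Sigma$ nor fixed modes. An eigenvector for a fixed mode then lies in $\mathcal N$, where visibility applies for every $K_1$. Each assigned eigenvalue is simple, and its eigenvector $v$ has $\Gamma v\ne0$, since otherwise $v\in\mathcal N$. A generic $K_1$ gives $(R+K_1\Gamma)v\ne0$ for these finitely many eigendirections. ∎

**Example 3.3 (two extreme cases).** Call an embedding *triangular* if every auxiliary coordinate is a polynomial of degree at most two in the preceding coordinates. Inner-quadratic lifts are triangular. The $m$ defining relations have independent linear parts, so $\ker\Gamma=0$ and there are no fixed modes.

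If instead $m=1$ and $d\ge3$, the ideal of $\mathcal M$ is generated by $y-g(x)$ and has no nonzero element of degree at most two. The extension is unique, and the scalar $W$ is a fixed mode. The embedding is visible exactly when $R\ne0$.

### 3.2. The dimension problem

**Problem 3.4 (price of dissipativity).** For $0\le a<\alpha_p$, let $N_a(p)$ be the least dimension of a quadratization with margin greater than $a$. Let $N_a^{\rm loc}(p)\le N_a(p)$ be the least dimension of such a local lift. Bound these numbers in terms of a given quadratization.

The case $a=0$ is dissipativity. Below dimension $N_0^{\rm loc}(p)$, the equation $A^\top P+PA=-Q$ has no solution with $P,Q\succ0$. No choice of gain, gauge, or Lyapunov weight can then produce a certificate of the kind used in [7, 13].

## 4. Solving the dimension problem

### 4.1. Persistence of fixed modes

The next theorem compares the given embedding with an arbitrary second lift. The two lifts need not share any auxiliary variable.

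**Theorem 4.1 (persistence).** *Let $\Psi$ be visible. Suppose that (2.2) has a local lift of dimension $N$ with linear part $A$, and that no fixed mode of $\Psi$ belongs to $\Sigma(A)$. Then*

$$d\le(N+m)!\qquad\text{and}\qquad\underline C(g)\le d^2(N+n+m)^4.\tag{4.1}$$

The proof is in Appendix B. It runs the two lifted systems side by side and considers the initial states from which their physical coordinates agree. Nonresonance forces $y=g(x)$ on every component of this variety through the origin. One such component is then used to compute $g$.

When there are no fixed modes, border complexity is unnecessary.

**Proposition 4.2 (free transverse spectra require short programs).** *If $\Psi$ has no fixed modes, then $C(g)\le d^2(n+m)^4$.*

The proof is in Appendix A.

### 4.2. Removal of fixed modes

**Theorem 4.3 (removal).** *Put $s:=C(g)$. Then (2.2) has a triangular quadratization of margin $\alpha_p$ and dimension at most $(s+1)(n+m+s)$.*

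The proof is in Appendix C.1. Together with Proposition 4.2, it shows that any embedding with a freely assignable transverse spectrum can be replaced by a triangular one, at a cost polynomial in its dimension and degree.

**Corollary 4.4 (two-sided bound).** *Let $\Psi$ be visible, let $0\le a<\alpha_p$, and suppose that every fixed mode has real part at least $-a$. Then $d\le(N_a^{\rm loc}(p)+m)!$ and*

$$\boxed{\left(\frac{\underline C(g)}{d^2}\right)^{1/4}-n-m\ \le\ N_a^{\rm loc}(p)\ \le\ N_a(p)\ \le\ \bigl(C(g)+1\bigr)\bigl(n+m+C(g)\bigr).}$$

*Proof.* If $\alpha(A)>a$, then $\Sigma(A)$ contains no fixed mode by (2.1). Apply Theorems 4.1 and 4.3. ∎

**Remark 4.5 (monomial lifts).** For a monomial lift, repeated squaring gives $C(g)=O(mn\log d)$. Theorem 4.3 then gives a dissipative lift of dimension polynomial in $n$, $m$, and $\log d$. A superpolynomial price can arise only when the compact lift is non-monomial.

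### 4.3. A conditional guarantee

**Proposition 4.6 (conditional upper bound).** *Suppose that $\mathsf{VP}^0=\mathsf{VNP}^0$. Then $C(g)$ is bounded by a universal polynomial in $n+m+d$ for every quadratization with no fixed mode in $\Sigma(J)$.*

The proof is in Appendix C.2. The spectral condition holds under the hypotheses of Corollary 4.4. A superpolynomial lower bound in that setting would therefore prove $\mathsf{VP}^0\ne\mathsf{VNP}^0$.

## 5. Separating examples

### 5.1. A scalar equation

The generalized logistic equation $\dot u=u-u^{k+1}$ includes the time reversals of the scalar degree probes in [7]. Centering it at $u=1$ gives

$$\dot x=p_k(x):=(1+x)\bigl(1-(1+x)^k\bigr),\qquad J=-k.\tag{5.1}$$

**Theorem 5.1 (unbounded price).** *For $k\ge3$, equation (5.1) has a quadratization of dimension two, whereas*

$$k\le\bigl(N_0^{\rm loc}(p_k)+1\bigr)!\qquad\text{and}\qquad N_0(p_k)\le1+2\log_2k.$$

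*In particular, $N_0^{\rm loc}(p_k)\ge(1-o(1))\ln k/\ln\ln k$.*

*Proof.* Take $g=(1+x)^k-1-kx$ and abbreviate $\eta:=y+kx$. A quadratization is

$$\dot x=-(1+x)\eta,\qquad\dot y=-k\eta(\eta-x).$$

Here $R=-1$ and $W=0$. Example 3.3 and Corollary 4.4 give the factorial bound, and Stirling's formula gives its asymptotic form.

For the upper bound, binary powering gives integers $1=k_0<\dots<k_s=k$, with $s\le2\log_2k$, such that each $k_i$ with $i\ge1$ is a sum $k_j+k_l$ of earlier ones. The coordinates $w_i=(1+x)^{k_i}-1$ satisfy

$$\dot w_i=-k_i(1+w_i)w_s,\qquad w_i=w_j+w_l+w_jw_l.$$

They form a triangular quadratization, which has a dissipative extension by Lemma 3.2. ∎

### 5.2. A planar system with a prescribed mode

The fixed mode in (5.1) is zero. It can also be strictly unstable, or stable but slow.

**Example 5.2 (persistent instability and margin plateaus).** Fix $\mu>-1$ and $k\ge3$. Define $g=\sum_{j=2}^kg_jx^j$ by

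$$g_2=-\frac1{2+\mu},\qquad g_j=\frac{k-j+1}{j+\mu}\,g_{j-1}\quad(3\le j\le k).$$

Comparing coefficients gives $-(x+x^2)g'=(\mu-kx)g+x^2$. Hence

$$\dot x=-x-x^2,\qquad\dot z=-z+g(x)\tag{5.2}$$

has $\alpha_p=1$ and a visible three-dimensional quadratization with fixed mode $\mu$.

By Theorem 4.1, every local lift with $(N+1)!<k$ has $\mu\in\Sigma(A)$. If $\mu>0$, each of these lifts has an eigenvalue with positive real part. If $-1<\mu\le0$, none has a larger margin than the value $-\mu$ attained in dimension three.

**Remark 5.3 (visibility is needed).** Take $\mu=1/2$ and replace the second equation in (5.2) by $\dot z=-z+xg(x)$. The lift $y=g$ still has fixed mode $1/2$, but now $R=0$. The variables $y_1=x^2$ and $y_2=xg$ satisfy

$$\dot y_1=-2y_1-2xy_1,\qquad\dot y_2=-\tfrac12y_2-(k+1)xy_2+xy_1.$$

They give a dissipative quadratization of dimension four for every $k$. Thus Theorem 4.1 fails without visibility.

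### 5.3. One auxiliary variable and the permanent

Fix $k\ge3$, $\mu>-1$, and $\kappa\ge1$, and put $\omega_j:=\kappa+2^{j-1}$. The states are a matrix $X=(X_{ij})_{i,j=1}^k$, a scalar $z$, and scalars $u_{i,r}$ for $2\le i\le k-1$ and $0\le r\le k-1-i$. Define

$$\ell_{i,r}:=\sum_{j=1}^k(-\omega_j)^rX_{ij},\qquad u_{1,r}:=\ell_{1,r},\qquad Q_{i,r}:=\sum_{j=0}^r\binom rju_{i-1,j}\,\ell_{i,r-j},$$

where $Q_{i,r}$ is defined for $2\le i\le k$ and $0\le r\le k-i$. Consider

$$\dot X_{ij}=-\omega_jX_{ij},\qquad\dot u_{i,r}=-u_{i,r}+Q_{i,r}+Q_{i,r+1},\qquad\dot z=-z+g(X,u).\tag{5.3}$$

Here $g$ is the polynomial solution of $\mathcal Lg=\mu g-Q_{k,0}$ constructed in Appendix D.

**Theorem 5.4 (permanent lower bound).** *System (5.3) has at most $2k^2$ states, degree at most $k$, and a globally asymptotically stable origin with $\alpha_p=1$. It has a quadratization with one auxiliary variable, of degree at most $k$. For each $k$ and $\mu$, and for all but finitely many $\kappa$, every local lift with $\mu\notin\Sigma(A)$ has dimension*

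$$N\ge\frac{\underline C(\operatorname{per}_k)^{1/4}}{4\sqrt k}.\tag{5.4}$$

*If $\mu\ge0$, this includes every dissipative local lift.*

The proof is in Appendix D. Integer choices of $\mu$ and $\kappa$ give systems with rational coefficients.

**Corollary 5.5 (position between two conjectures).** *Let $(\mathrm P)$ be the assertion that $N_0(p)$ is bounded by a universal polynomial in $n+d$ whenever (2.2) has a quadratization with one auxiliary variable of degree $d$. Then*

$$\mathsf{VP}^0=\mathsf{VNP}^0\quad\Longrightarrow\quad(\mathrm P)\quad\Longrightarrow\quad\underline C(\operatorname{per}_k)=k^{O(1)}.$$

*Proof.* If the scalar $W$ is negative, the given lift is dissipative. Otherwise $W\notin\Sigma(J)$, and Proposition 4.6 and Theorem 4.3 apply. This proves the first implication. The second follows from Theorem 5.4 with $\mu=0$. ∎

## 6. Conclusion and Future Work

A compact quadratization does not guarantee a compact dissipative one. For a visible embedding whose fixed modes all have nonnegative real part, every dissipative lift yields an approximate program for the auxiliary polynomials, and every exact program yields a dissipative lift. The resulting gap is unbounded already for scalar equations. For polynomially bounded degree, a superpolynomial gap follows from the border form of Valiant's conjecture, and an unconditional proof in this setting would separate $\mathsf{VP}^0$ from $\mathsf{VNP}^0$.

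Three questions remain. The bounds in Theorem 5.1 differ by a factor of order $\log\log k$. We do not know whether ordinary complexity can replace border complexity in Theorem 4.1. Finally, Corollary 4.4 with $a=0$ does not cover invisible embeddings, or embeddings with both stable and unstable fixed modes. Remark 5.3 shows that the first of these cases needs a different answer.

## Appendix A. Programs for Lie derivatives and implicit functions

The next two lemmas are standard power series computations; compare [3, 4].

**Lemma A.1 (Lie derivatives).** *Let $\delta$ be the derivation of a vector field of degree at most two in $z_1,\dots,z_M$. One program with at most $M^4$ products computes $\delta^jr$ for all $j<M$ and all polynomials $r$ of degree at most two.*

*Proof.* Form the products $\delta^iz_a\cdot\delta^{i'}z_b$ with $i+i'<M$, in order of increasing $i+i'$. By the Leibniz rule and induction, those with $i+i'\le j$ suffice for every $\delta^jr$. In particular, they give the factors $\delta^{j+1}z_a=\delta^j(\delta z_a)$ needed at the next stage. ∎

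**Lemma A.2 (implicit functions).** *Let $\Theta:\mathbb C^M\to\mathbb C^M$ have a program with $s$ products. Let $\zeta$ be holomorphic near $x_0\in\mathbb C^n$, with $\Theta\circ\zeta$ affine and $D\Theta(\zeta(x_0))$ invertible. Then the Taylor polynomial of $\zeta$ of degree $d$ at $x_0$ has a program with at most $sd^2$ products. The program is real if the data are real.*

*Proof.* Evaluate the program $v_i=a_ib_i$ along $\zeta$, and let a superscript $[j]$ denote the homogeneous part of degree $j$ in $x-x_0$. Parts of degree at most one need no products. For $j\ge2$,

$$v_i^{[j]}=a_i^{[0]}b_i^{[j]}+b_i^{[0]}a_i^{[j]}+\pi_i,\qquad\pi_i:=\sum_{0<l<j}a_i^{[l]}b_i^{[j-l]}.$$

Given the parts of lower degree, the vector $\pi$ costs $s(j-1)$ products. Without the terms $\pi_i$, this recursion computes the directional derivative at $\zeta(x_0)$ along $\zeta^{[j]}$. Hence

$$0=(\Theta\circ\zeta)^{[j]}=D\Theta(\zeta(x_0))\,\zeta^{[j]}+T\pi$$

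for a constant matrix $T$. Thus $\zeta^{[j]}$ and all $v_i^{[j]}$ are linear in $\pi$. Sum the costs over $j\le d$. ∎

*Proof of Proposition 4.2.* Let $\delta$ be the derivation of $G$. The entries of $\delta^jr$ vanish on $\mathcal M$, and their linear parts are the entries of $\Gamma W^jy$. Since $\mathcal N=0$, we can choose $m$ such entries $f_1,\dots,f_m$, with $j<m$, whose linear parts are independent. Then $\Theta=(x,f)$ has an invertible Jacobian at the origin, and $\Theta(\Psi(x))=(x,0)$. Apply Lemmas A.1 and A.2 with $\zeta=\Psi$ and $x_0=0$. ∎

## Appendix B. Proof of the persistence theorem

### B.1. Invariant components as limits

**Lemma B.1 (approximation by low-order equations).** *Let $\delta$ be a $\mathbb C$-linear derivation of $S=\mathbb C[z_1,\dots,z_M]$, and let $e_1,\dots,e_n\in S$. Let $\mathcal I$ be the ideal generated by all $\delta^je_i$, and let $Z_0$ be an irreducible component of its zero set, of codimension $c\ge1$. Let $t$ be a list of $M-c$ coordinates that are algebraically independent on $Z_0$.*

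*There are integers $c_i\ge0$ with sum $c$ such that the list $f=(\delta^je_i)_{j<c_i}$ has the following property. For some $b\in\mathbb C^c$ and integer $q\ge1$, there is a holomorphic map $\zeta(\tau,\sigma)$, defined for $\tau$ in a polydisc and $\sigma$ in a disc about zero, such that*

$$t(\zeta(\tau,\sigma))=\tau,\qquad f(\zeta(\tau,\sigma))=\sigma^qb,\qquad\zeta(\tau,0)\in Z_0,$$

*and $D(t,f)$ is invertible at $\zeta(\tau,\sigma)$ whenever $\sigma\ne0$.*

*Proof.* Let $\mathfrak p$ be the prime ideal of $Z_0$. The extended Rees algebra

$$\mathcal R:=S[\varepsilon,\mathcal I/\varepsilon]\subseteq S[\varepsilon,\varepsilon^{-1}]$$

is a finitely generated domain of dimension $M+1$, and $\mathcal R/\varepsilon\mathcal R=\bigoplus_{j\ge0}\mathcal I^j/\mathcal I^{j+1}$. Projection onto the summand $S/\mathcal I$, followed by reduction modulo $\mathfrak p$, defines a homomorphism $\mathcal R\to S/\mathfrak p$. Inside its kernel, choose a prime $\mathfrak P$ minimal over $\varepsilon\mathcal R$. Then $\mathcal I\subseteq\mathfrak P\cap S\subseteq\mathfrak p$, so minimality of $\mathfrak p$ gives $\mathfrak P\cap S=\mathfrak p$. By the principal ideal theorem, $\dim\mathcal R/\mathfrak P=M$.

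Extend $\delta$ by $\delta\varepsilon=0$. It preserves $\mathcal R$ and $\varepsilon\mathcal R$. In a Noetherian ring containing $\mathbb Q$, the minimal primes of a $\delta$-stable ideal are $\delta$-stable [16]. Hence $\delta$ acts on $\mathbb K:=\operatorname{Frac}(\mathcal R/\mathfrak P)$ and on its subfield $\mathbb K_0:=\operatorname{Frac}(S/\mathfrak p)$. The extension $\mathbb K/\mathbb K_0$ has transcendence degree $c$. It is generated by the classes $\xi_i$ of $e_i/\varepsilon$ and their derivatives.

Put $\mathbb K_i:=\mathbb K_{i-1}(\xi_i,\delta\xi_i,\dots)$. Let $c_i$ be the least $j\ge0$ for which $\delta^j\xi_i$ is algebraic over $\mathbb K_{i-1}(\xi_i,\dots,\delta^{j-1}\xi_i)$. Differentiating its minimal polynomial shows that $\mathbb K_{i-1}(\xi_i,\dots,\delta^{c_i}\xi_i)$ is closed under $\delta$, so this field equals $\mathbb K_i$. Thus the elements $\delta^j\xi_i$ with $j<c_i$ form a transcendence basis of $\mathbb K/\mathbb K_0$. Consequently $\sum_ic_i=c$, and $(t,f/\varepsilon)$ is a transcendence basis of $\mathbb K/\mathbb C$.

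Let $\mathcal X$ be the normalization of $\operatorname{Spec}\mathcal R$, and let $E\subset\mathcal X$ be an irreducible divisor lying over $\mathfrak P$. Normal varieties are smooth in codimension one. At a general point of $E$, both $\mathcal X$ and $E$ are therefore smooth, and $E$ is the only component of $\{\varepsilon=0\}$. By generic smoothness, the restriction of $(t,f/\varepsilon)$ to $E$ is a local biholomorphism there.

Near such a point, $\varepsilon$ is a unit times a power of a local equation of $E$. Absorbing a root of the unit gives $\varepsilon=\sigma^q$, where $\sigma$ is a local equation of $E$. Then $(\tau,\beta,\sigma):=(t,f/\varepsilon,\sigma)$ is a holomorphic chart. In it, the functions $z$ satisfy

$$(t,f)\bigl(z(\tau,\beta,\sigma)\bigr)=(\tau,\sigma^q\beta),\qquad z(\tau,\beta,0)\in Z_0.$$

For $\sigma\ne0$, the map $(\tau,\beta)\mapsto(\tau,\sigma^q\beta)$ is invertible, so the chain rule shows that $D(t,f)$ is invertible. Fix $\beta=b$ to obtain $\zeta$. ∎

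### B.2. Proof of Theorem 4.1

By Lemma 3.2, we may choose $G$ so that $\operatorname{eig}(W)\cap\Sigma(A)=\varnothing$ and no eigenvector of $W$ lies in $\ker R$. Let $(\Phi,F)$ be the local lift, with coordinates $w$. Put $M:=N+n+m$ and $S:=\mathbb C[w,x,y]$. Let $\delta$ be the derivation of the product system

$$\dot w=F(w),\qquad(\dot x,\dot y)=G(x,y).$$

Set $e_i:=w_i-x_i$ for $i\le n$. Let $\mathcal I$ be the ideal generated by all $\delta^je_i$, and let $Z\subset\mathbb C^M$ be its zero set.

*Step 1: the vector $h:=y-g(x)$ vanishes on every component of $Z$ through the origin.*

Let $\mathfrak m$ be the maximal ideal of the origin. It contains $\mathcal I$. The ideals $\mathfrak a_j:=\mathfrak m^j+\mathcal I$ are $\delta$-stable, so $\delta$ acts on the finite-dimensional spaces $V_j:=\mathfrak a_j/\mathfrak a_{j+1}$.

By (2.3) and the choice of $G$, no eigenvector of $DG(0)$ has zero $x$-part. The Hautus test [17] shows that the linear parts of the polynomials $\delta^jx_i$ span all linear forms in $(x,y)$. Since $\delta^jx_i\equiv\delta^jw_i$ modulo $\mathcal I$, the space $V_1$ is spanned by the classes of $w_1,\dots,w_N$. Hence $V_j$ is a quotient of the space of forms of degree $j$ in $w$, and $\delta$ acts on it as the derivation of the linear field $Aw$. All eigenvalues of $\delta$ on $V_j$, $j\ge1$, therefore lie in $\Sigma(A)$.

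The entries of $\delta h$ are polynomials in $(x,y)$ that vanish on $\mathcal M$. Thus $\delta h=B(x,y)h$ for a polynomial matrix $B$, and comparing linear parts gives $B(0)=W$.

The entries of $h$ lie in $\mathfrak a_1$. Suppose that they lie in $\mathfrak a_j$. Their classes in $V_j$ then satisfy $\delta\bar h=W\bar h$. If $\chi$ is the characteristic polynomial of $W$, the Cayley–Hamilton theorem gives $\chi(\delta)\bar h=0$. Since $\chi$ has no root in $\Sigma(A)$, the operator $\chi(\delta)$ is invertible on $V_j$. Hence $\bar h=0$.

By induction, each $h_i$ lies in every $\mathfrak a_j$. Krull's intersection theorem in $(S/\mathcal I)_{\mathfrak m}$ gives $u\in S$ with $u(0)\ne0$ and $uh_i\in\mathcal I$ for all $i$. The polynomial $u$ does not vanish identically on any component through the origin, so $h$ does.

*Step 2: choice of a component.*

For $x\in U$, the trajectory through $(\Phi(x),\Psi(x))$ satisfies $e=0$ for small times, so this point belongs to $Z$. It tends to the origin as $x\to0$. For small $x$, it therefore lies on one of the finitely many components through the origin. A real neighborhood of zero is Zariski dense in $\mathbb C^n$, so $x_1,\dots,x_n$ are algebraically independent on one of these components, say $Z_0$. Its codimension satisfies $1\le c\le M-n=N+m$.

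Complete $x$ to a transcendence basis $t=(x,t')$ of coordinates on $Z_0$, and apply Lemma B.1. Fix a value $\tau'$ of $t'$ in the polydisc, and write $\zeta_\sigma(x):=\zeta((x,\tau'),\sigma)$. Let $g_\sigma$ be the $y$-part of $\zeta_\sigma$. It is holomorphic in $(x,\sigma)$, and $g_0=g$ by Step 1.

*Step 3: the complexity bound.*

By Lemma A.1, the map $\Theta=(t,f)$ has a program with at most $M^4$ products. The composition $\Theta(\zeta_\sigma(x))=(x,\tau',\sigma^qb)$ is affine in $x$. For $\sigma\ne0$, Lemma A.2 computes the degree-$d$ Taylor polynomial of $g_\sigma$ at a fixed point with at most $d^2M^4$ products. These Taylor polynomials converge to $g$ as $\sigma\to0$. Hence $\underline C(g)\le d^2M^4$.

*Step 4: the degree bound.*

We use two facts from [10]. The degrees of the components of an affine zero set sum to at most the product of the degrees of its equations. Also, a linear projection does not increase degree.

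Since $\deg\delta^je_i\le j+1$, the product of the degrees of the entries of $f$ is at most $\prod_ic_i!\le c!$. For $\sigma\ne0$, the variety $\{t'=\tau',\ f=\sigma^qb\}$ is smooth of dimension $n$ along the connected image of $\zeta_\sigma$. That image thus lies in one $n$-dimensional component, of degree at most $c!$.

Project this component to the coordinates $(x,y_i)$. We obtain a nonzero polynomial $P_\sigma$ of degree at most $c!$ with $P_\sigma(x,g_{\sigma,i}(x))=0$. Normalize its coefficient vector and take a convergent subsequence as $\sigma\to0$. The limit $P\ne0$ satisfies $P(x,g_i(x))=0$, so $y_i-g_i(x)$ divides $P$. Therefore $\deg g_i\le c!\le(N+m)!$. ∎

## Appendix C. Proofs of the upper bounds

### C.1. Proof of Theorem 4.3

Let $v_i=a_ib_i$, $1\le i\le s$, be a real program for $g$. Removing constant terms from the factors, one product at a time, does not change the affine span of $(x,v)$. We may thus assume that $a_i$ and $b_i$ are linear forms in $x,v_1,\dots,v_{i-1}$. Since $g(0)=0$, the vector $\Psi$ is then linear in $(x,v)$.

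Take the following coordinates, in this order:

1. the entries of $x$, followed by $v_1,\dots,v_s$;
2. the entries of $\mathcal L^j\Psi$, for $j=1,\dots,s$;
3. the polynomials $\mathcal L^jv_i$ with $1\le j\le s-i$, in order of increasing $i$.

Their number is $n+s(n+m)+s(s+1)/2\le(s+1)(n+m+s)$.

The identity $\mathcal L^j\Psi=\mathcal L^{j-1}(G\circ\Psi)$ and the Leibniz rule express $\mathcal L^j\Psi$ as a polynomial of degree at most two in $\Psi,\dots,\mathcal L^{j-1}\Psi$. Likewise, for $j\le s-i+1$,

$$\mathcal L^jv_i=\sum_{l=0}^j\binom jl\mathcal L^la_i\,\mathcal L^{j-l}b_i$$

is quadratic in the $\mathcal L^lx$ and $\mathcal L^lv_{i'}$ with $l\le j$ and $i'<i$. These are all listed, since $j\le s$ and $j\le s-i'$.

Applied to the listed coordinates, these identities show that the embedding is triangular. Applied to $\mathcal L^{s+1}\Psi$ and $\mathcal L^{s-i+1}v_i$, they show that the remaining derivatives of the coordinates have degree at most two in the list. The embedding therefore admits a quadratic extension. By Example 3.3 and Lemma 3.2, one such extension has margin $\alpha_p$. ∎

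### C.2. Proof of Proposition 4.6

By Lemma 3.2, choose $G$ with $\operatorname{eig}(W)\cap\Sigma(J)=\varnothing$. After complex linear changes of $x$ and $y$, the matrices $J$ and $W$ are upper triangular, with diagonals $\lambda_l$ and $\mu_i$. With $q_1,q_2$ denoting the quadratic parts of $G$, exactness reads

$$Dg\,\bigl(Jx+Rg+q_1(x,g)\bigr)=Wg+q_2(x,g).$$

For an index $\nu=(i,\beta)$ with $2\le|\beta|\le d$, let $g_\nu$ be the coefficient of $x^\beta$ in $g_i$, and put $\Delta_\nu:=\beta\cdot\lambda-\mu_i\ne0$. Comparing coefficients expresses $\Delta_\nu g_\nu$ as a sum of terms. Each term is the product of an integer of absolute value at most $d$, one coefficient of $G$, and at most three factors $g_{\nu_j}$. Call the indices $\nu_j=(i_j,\beta_j)$ the children of that term.

In every term, $\sum_j(|\beta_j|-1)\le|\beta|-1$. A child has the same degree as its parent only when the term comes from an off-diagonal entry of $J$ or $W$. In that case the child has a smaller value of $\sum_ll\beta_l-i$, a quantity that takes at most $nd+m$ values. Unfolding the recursion therefore gives trees with fewer than $d$ leaves and at most $d(nd+m)$ nodes on each branch. Thus

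$$g_i(x)=\sum_\beta\ \sum_{\text{trees rooted at }(i,\beta)}x^\beta\prod_{\text{nodes }\nu}\frac{\text{integer}\times\text{coefficient of }G}{\Delta_\nu},\tag{C.1}$$

where each node records its index and its chosen term.

Regard the coefficients of $G$ as indeterminates. Indices and trees have unique binary codes of length polynomial in $n+m+d$, which can be recognized and decoded in polynomial time. On Boolean inputs, these operations are therefore performed by constant-free circuits of polynomial size.

Put $\Pi:=\prod_\nu\Delta_\nu$ and $\Pi_\nu:=\prod_{\nu'\ne\nu}\Delta_{\nu'}$. The latter is a product over all bit strings, whose factor is $\Delta_{\nu'}$ for the code of an index $\nu'\ne\nu$ and is $1$ otherwise. Theorem 2.4 gives a constant-free circuit of polynomial size that computes $\Pi_\nu$ from the code of $\nu$ and the coefficients of $G$.

In (C.1), replace $1/\Delta_\nu$ by $\rho\,\Pi_\nu$, where $\rho$ is a new indeterminate, and let invalid codes contribute zero. The summand now has a constant-free circuit of polynomial size. By Theorem 2.4, so does the sum. Substitute the actual coefficients and $\rho=1/\Pi$, undo the linear changes, and pass to a real program. ∎

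## Appendix D. Proof of the permanent lower bound

*Construction of $g$.* Give $X_{ij}$ weight $1$ and $u_{i,r}$ weight $i$. The equations for $(X,u)$ in (5.3) preserve weight, so $\mathcal L$ acts on the span $\mathcal H$ of the monomials of weight $k$. These monomials have degrees between $2$ and $k$. On $\mathcal H$, the operator $\mathcal L$ is a diagonal operator with entries at most $-2$, plus an operator that raises degree. Hence $\mu-\mathcal L$ is invertible on $\mathcal H$, and we define $g:=(\mu-\mathcal L)^{-1}Q_{k,0}$.

The system has $n=k^2+\binom{k-1}2+1\le2k^2$ states. Its Jacobian is diagonal, with entries $-\omega_j$ and $-1$, so $\alpha_p=1$. Each equation is a stable scalar linear equation forced by a polynomial in earlier states that vanishes at zero. By induction, all solutions converge to the origin.

The equations $\dot z=-z+y$ and $\dot y=\mu y-Q_{k,0}$ complete a quadratization with $m=1$, $W=\mu$, and $R\ne0$. It is visible and has no fixed mode other than $\mu$. For any local lift with $\mu\notin\Sigma(A)$, Theorem 4.1 and $N\ge n$ give

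$$\underline C(g)\le k^2(N+n+1)^4\le81k^2N^4.\tag{D.1}$$

*Restriction to an invariant graph.* Put $U_{i,r}(X):=\mathcal L^r(\ell_{1,0}\cdots\ell_{i,0})$. The Leibniz rule gives $Q_{i,r}(X,U(X))=U_{i,r}(X)$. Thus the graph $u=U(X)$ is invariant, and $U$ has a program with at most $k^3$ products. The form $Y(X):=g(X,U(X))$ has degree $k$ and satisfies

$$\underline C(Y)\le\underline C(g)+k^3,\qquad(\mu-\mathcal L)Y=\prod_{i=1}^k\sum_{j=1}^kX_{ij}.\tag{D.2}$$

Since $\mathcal L$ is diagonal on monomials in $X$, we have $Y=Y_\theta$ with $\theta=\mu+k\kappa$, where

$$Y_\theta(X):=\sum_{j_1,\dots,j_k=1}^k\frac{X_{1j_1}\cdots X_{kj_k}}{\theta+2^{j_1-1}+\dots+2^{j_k-1}}.$$

Reciprocals of subset sums are also used as a source of hard polynomials in [8].

*Extraction of the permanent.* A sum of $k$ powers of two equals $2^k-1$ only if the powers are distinct. Otherwise two equal terms could be merged, leaving fewer than $k$ terms, whereas $2^k-1$ has $k$ nonzero binary digits. The denominators that vanish at $\theta_0:=1-2^k$ are therefore exactly those for which $(j_1,\dots,j_k)$ is a permutation. Consequently, the rational map $\theta\mapsto(\theta-\theta_0)Y_\theta$ is regular at $\theta_0$, with value $\operatorname{per}_k$.

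The Zariski-closed cone $\{f:\underline C(f)<\underline C(\operatorname{per}_k)\}$ does not contain this value. It therefore contains $Y_\theta$ for only finitely many $\theta$. For all but finitely many $\kappa$, (D.1) and (D.2) now give

$$\underline C(\operatorname{per}_k)\le81k^2N^4+k^3\le82k^2N^4,$$

which implies (5.4). If $\mu\ge0$, every dissipative lift has $\mu\notin\Sigma(A)$ by (2.1). ∎
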